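# SHARP BACKWARD ERROR OF CONTINUOUS METHODS FOR PRIMAL AND DUAL LINEAR PROGRAMMING PROBLEMS WITH APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a regularized solution of primal and dual linear programming problems can depend continuously on the approximate data and also solve one nearby problem exactly. Suppose that the problem has $p$ inequality constraints and $n$ nonnegative variables, that all coefficients are known within a common error level $\varepsilon$, and that there are primal and dual solutions with $\ell_1$-norms at most $a$ and $b$. The infimum of the factors $t\ge1$ for which a continuous method always returns an exact solution of a problem within $t\varepsilon$ of the data is proved to be
$$1+\Big(1-\frac1{\min\{p,n\}}\Big)\frac{2ab}{a+b}.$$
Above this value, the method can also be chosen to approximate the true solution set with error $O(\varepsilon)$. For $t>1+2ab/(a+b)$ such a method is given explicitly.

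2020 *Mathematics subject classification*: 90C05, 90C31, 65F22.

*Keywords and phrases*: ill-posed linear programming problems, approximate data, pointwise residual method, backward error, continuous selection.

## 1. Introduction

When the coefficients of a linear programming (LP) problem are known only approximately, two requirements on the computed answer are natural. It should change little when the data change little. It should also be explained by the data, that is, it should solve exactly some problem whose coefficients lie within the error bounds, or within a moderate multiple of them. We call the second property *compatibility*. For systems of equations and of inequalities it can be read off from the residuals, by the theorems of Oettli and Prager [9] and Gerlach [5].

Stable methods for LP problems with approximate data were developed by Tikhonov and his school [13–15]. Ivanitskiy, Ejov and Vasilyev [7] apply the pointwise residual method to the joint system of primal and dual optimality conditions. They obtain an auxiliary LP problem whose solutions have an error of the same order as the data. In that problem the matrix is lowered in the primal constraints and raised in the dual ones, so the computed pair need not solve any single nearby problem. In Section 5 we give a well-posed example in which every problem solved by this pair stays at distance at least $1/7$ from the data as the error level tends to zero.

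Compatibility on its own has been studied from several sides. Erokhin [3] and Volkov et al. [16] describe the matrix corrections that make a given primal–dual pair optimal. Garajová and Hladík [4] prove that it is NP-hard to decide whether interval data contain a solvable problem. Rada, Hladík and Garajová [11] show that, for inequality constraints, one linear system decides whether a given vector is optimal for some admissible data. It is also well known that exact solutions cannot be selected continuously; see Pauly [10] for games and linear inequalities. To our knowledge, it has not been asked how far the error bounds must be enlarged before continuity and compatibility can hold together.

We answer this question for every size of problem, assuming a common error level and given bounds on the norms of a primal and a dual solution (Theorem 2.1). The upper estimate rests on a minimax argument and Carathéodory's theorem, and it retains the order of accuracy of [7] with respect to the solution set. The matching lower estimate rests on Brouwer's theorem and applies to all continuous methods, whatever their cost. We also give an explicit method whose factor is optimal among those that do not depend on the size of the problem (Theorem 3.3).

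## 2. Compatible methods

Consider the LP problem and its dual,
$$\langle c,u\rangle\to\inf,\quad u\in R^n_+,\quad Bu\le d, \tag{2.1}$$
$$-\langle d,v\rangle\to\sup,\quad v\in R^p_+,\quad c+B^Tv\ge0, \tag{2.2}$$
with data $\pi=\{B,d,c\}$, $B\in R^{p\times n}$. Put
$$w=\begin{bmatrix}u\\ v\end{bmatrix},\quad A=\begin{bmatrix}0&B^T\\-B&0\end{bmatrix},\quad q=\begin{bmatrix}c\\ d\end{bmatrix}.$$
Primes, tildes and superscripts on the data carry over to $A$ and $q$. By duality, the pairs of solutions form the set
$$S(\pi)=\{w\ge0\mid Aw+q\ge0,\ \langle q,w\rangle\le0\}. \tag{2.3}$$
Since $A$ is skew-symmetric, the last condition may be replaced by $\langle w,Aw+q\rangle=0$. For the exact data we write $W=S(\pi)$ and $f_*=\min_{w\in W}\|w\|_1$. The set of normal solutions is $W_*=\{w\in W\mid\|w\|_1=f_*\}$.

We denote by $|\cdot|$ the largest absolute value of an entry of a vector, matrix or data set. The Euclidean norm and distance are $\|\cdot\|$ and $\rho$. The vector and matrix of ones are $\mathbf 1$ and $J$, and $e_j$ are the coordinate vectors.

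Instead of $\pi$ we know data $\widetilde\pi$ and a level $\varepsilon>0$ such that
$$|\widetilde\pi-\pi|\le\varepsilon. \tag{2.4}$$
Three different positive levels for $B$, $d$ and $c$ reduce to this case by rescaling $d$ and $c$, and hence $u$ and $v$. Under (2.4), the pointwise residual method [7] minimizes $\|w\|_1$ over the set $W(\varepsilon)\supseteq W$ of vectors $w\ge0$ satisfying
$$\widetilde Bu-\widetilde d\le\varepsilon(\|u\|_1+1)\mathbf 1,\quad -\widetilde B^Tv-\widetilde c\le\varepsilon(\|v\|_1+1)\mathbf 1,\quad \langle\widetilde q,w\rangle\le\varepsilon\|w\|_1. \tag{2.5}$$

Fix $p$, $n$ and $a,b>0$. Let $K(a,b)$ be the class of data $\pi$ for which some $w\in S(\pi)$ has
$$\|u\|_1\le a,\qquad\|v\|_1\le b. \tag{2.6}$$
No stability or nondegeneracy is assumed. Let $K_\varepsilon(a,b)$ be the set of all $\widetilde\pi$ that satisfy (2.4) for some $\pi\in K(a,b)$. A *method* is any map $w:K_\varepsilon(a,b)\to R^{n+p}_+$. It may depend on $\varepsilon$, $a$ and $b$.

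For $t\ge1$, a vector $w$ is *$t$-compatible* with $\widetilde\pi$ if
$$w\in S(\pi')\quad\text{for some }\pi'\text{ with }|\pi'-\widetilde\pi|\le t\varepsilon .$$
In other words, its backward error is at most $t\varepsilon$. A method is $t$-compatible if $w(\widetilde\pi)$ is $t$-compatible with $\widetilde\pi$ for every $\widetilde\pi\in K_\varepsilon(a,b)$.

Without continuity, the factor $t=1$ is attainable: choose any problem of the class within $\varepsilon$ of the data and return its solution. For continuous methods the relevant numbers are
$$T_m=T_m(a,b)=1+\Big(1-\frac1m\Big)\frac{2ab}{a+b},\qquad T_\infty=1+\frac{2ab}{a+b}.$$

**THEOREM 2.1.** *Let $a,b,\varepsilon>0$ and $m=\min\{p,n\}$.*

(i) *If $t>T_m$, there is a continuous $t$-compatible method such that, for all $\pi\in K(a,b)$ and $\widetilde\pi$ satisfying* (2.4),
$$\|w(\widetilde\pi)\|_1\le R,\qquad \rho(w(\widetilde\pi),W)\le M(t+1)(R+1)\varepsilon. \tag{2.7}$$
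*Here $R$ depends only on $a,b,t,m$, and $M$ depends only on $\pi$.*

(ii) *If $1\le t<T_m$, no $t$-compatible method is continuous. Even its primal part $u(\widetilde\pi)$ cannot be continuous.*

The proof is given in Section 4. Part (ii) concerns the whole class at a fixed error level; it says nothing about a single problem as $\varepsilon\to0$. For $m\ge2$ we have $T_m(a,a)\to\infty$ as $a\to\infty$. Thus, already for $2\times2$ matrices, no finite factor serves a continuous method on all solvable problems.

Multiplying all data by a positive number does not change $S(\pi)$. We may therefore take $\varepsilon=1$ when convenient.

## 3. Estimation of the speed of convergence

We use Hoffman's theorem [6]: the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its constraints, and the constant depends only on the constraint matrix. The first lemma repeats the argument of [7, Theorem 3.2].

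**LEMMA 3.1.** *Let $W\ne\varnothing$ and let* (2.4) *hold. If $w$ is $t$-compatible with $\widetilde\pi$, then $\rho(w,W)\le M(t+1)(\|w\|_1+1)\varepsilon$, where $M$ depends only on $\pi$.*

**PROOF.** We have $w\in S(\pi')$ with $|\pi'-\pi|\le(t+1)\varepsilon$. So $w$ violates each inequality in (2.3) by at most $(t+1)(\|w\|_1+1)\varepsilon$, and Hoffman's theorem applies. □

The next lemma turns a nearly optimal pair for one matrix into a bounded exact solution. The term $\mu w$ in it is the usual Tikhonov regularization of a monotone complementarity problem.

**LEMMA 3.2.** *Let $1\le t_1<t$ and $C>0$. Suppose that a matrix $B'$ and a vector $\bar w\ge0$ satisfy*
$$|B'-\widetilde B|\le t_1\varepsilon,\quad A'\bar w+\widetilde q+t_1\varepsilon\mathbf 1\ge0,\quad\langle\widetilde q,\bar w\rangle\le C\varepsilon,\quad\|\bar w\|_1\le C. \tag{3.1}$$
*Put $\gamma=(t-t_1)/2$, $R=(t+1)C/\gamma$ and $q'=\widetilde q+(t-\gamma)\varepsilon\mathbf 1$, and let $0\le\mu\le\gamma\varepsilon/R$. Then the system*
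$$w\ge0,\quad F(w):=A'w+q'+\mu w\ge0,\quad\langle w,F(w)\rangle=0 \tag{3.2}$$
*is solvable. Every solution is $t$-compatible with $\widetilde\pi$ and has $\|w\|_1\le R$. For fixed $\mu>0$, the solution is unique and is a Lipschitz function on the set of pairs $(B',\widetilde q)$ for which* (3.1) *can be satisfied.*

**PROOF.** By (3.1), $A'\bar w+q'\ge\gamma\varepsilon\mathbf 1$. For $\mu=0$, solvability follows from LP duality. For $\mu>0$, we use the fact that a linear complementarity problem with a positive definite, not necessarily symmetric, matrix has exactly one solution [2].

A solution satisfies $\langle q',w\rangle=-\mu\|w\|^2$. By skew-symmetry,
$$\begin{aligned}\gamma\varepsilon\|w\|_1&\le\langle w,A'\bar w+q'\rangle+\langle\bar w,F(w)\rangle=\langle q',\bar w\rangle+\mu\langle\bar w-w,w\rangle\\&\le(1+t-\gamma)C\varepsilon+\mu C^2/4\le(1+t)C\varepsilon,\end{aligned}$$
where the last step uses $R\ge C$. Hence $\|w\|_1\le R$ and $0\le\mu w\le\gamma\varepsilon\mathbf 1$. The vector $w$ solves the problem with matrix $B'$ and vector $q'+\mu w$, and these data are within $t\varepsilon$ of $\widetilde\pi$.

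Finally, let $w^1,w^2$ solve two such systems, with maps $F^i(w)=A^iw+q^i+\mu w$. Then $\langle w^1-w^2,F^1(w^1)-F^2(w^2)\rangle\le0$, which gives
$$\mu\|w^1-w^2\|\le\|(A^1-A^2)w^2+q^1-q^2\|.$$
Since $\|w^2\|_1\le R$, this is a Lipschitz estimate. □

For $\mu>0$, the solution of (3.2) is found by minimizing the strictly convex function $\langle q',w\rangle+\mu\|w\|^2$ subject to $w\ge0$ and $F(w)\ge0$.

It remains to choose $B'$. The simplest choice is a fixed shift:
$$B'=\widetilde B-\beta\varepsilon J,\quad\beta=\frac{a-b}{a+b},\qquad\pi_\tau=\{B',\ \widetilde d+\tau\varepsilon\mathbf 1,\ \widetilde c+\tau\varepsilon\mathbf 1\}. \tag{3.3}$$
This is a balanced form of the stabilization method [14], which relaxes the constraints and adds an $\ell_1$-term to the objective. Part (iii) below is an exact regularization property in the spirit of Mangasarian and Meyer [8].

**THEOREM 3.3.** *Let $\pi\in K(a,b)$ and let* (2.4) *hold.*

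(i) *For $t>T_\infty$, the system* (3.2) *with the matrix* (3.3), *$t_1=T_\infty$, $C=a+b$ and $\mu=\gamma\varepsilon/R$ defines a Lipschitz continuous $t$-compatible method satisfying* (2.7).

(ii) *For fixed $\tau>T_\infty$, the LP problem with data $\pi_\tau$ is solvable, and $\sup_{w\in S(\pi_\tau)}\rho(w,W)=O(\varepsilon)$.*

(iii) *There is $\tau_0=\tau_0(\pi,a,b)$ such that, for fixed $\tau\ge\tau_0$, we have $\sup_{w\in S(\pi_\tau)}\rho(w,W_*)=O(\varepsilon)$ as $\varepsilon\to0$.*

**PROOF.** Take $\bar w\in W(\varepsilon)$ satisfying (2.6). Since $|\beta|<1$ and $(1-\beta)a=(1+\beta)b=T_\infty-1$, the inequalities (2.5) give
$$B'\bar u-\widetilde d\le T_\infty\varepsilon\mathbf 1,\qquad-B'^T\bar v-\widetilde c\le T_\infty\varepsilon\mathbf 1 .$$
So (3.1) holds with $t_1=T_\infty$ and $C=a+b$, and Lemmas 3.1 and 3.2 prove (i). With $\mu=0$ and $t=2\tau-T_\infty$ they prove (ii), together with the bound
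$$\|w\|_1\le\frac{2\tau(a+b)}{\tau-T_\infty},\qquad w\in S(\pi_\tau). \tag{3.4}$$

For (iii), given an index set $I$ and a vector $r$, define
$$P_I(r)=\{w\ge0\mid Aw+q+r\ge0,\ \ w_i=0\ (i\notin I),\ \ (Aw+q+r)_i=0\ (i\in I)\}.$$
The set $D_I=\{r\mid P_I(r)\ne\varnothing\}$ is a polyhedron. Let $\tau\ge2T_\infty$, and let $w\in S(\pi_\tau)$ have support $I$. By (3.4), $\|w\|_1\le4(a+b)$. Therefore $w\in P_I(r)$ for some $r$ with
$$\Big|\frac r{\tau\varepsilon}-\mathbf 1\Big|\le\frac{1+8(a+b)}\tau .$$
There are finitely many index sets, and a polyhedron containing $0$ generates a closed cone. Hence, if $\tau$ is large and then $\varepsilon$ is small, $r\in D_I$ forces $0\in D_I$ and $\mathbf 1\in\operatorname{cone}D_I$. It follows that $\lambda\mathbf 1\in D_I$ for all small $\lambda>0$.

For $w'\in P_I(\lambda\mathbf 1)$ and $w_*\in W_*$, complementarity gives
$$0\ge\langle w'-w_*,A(w'-w_*)+\lambda\mathbf 1\rangle=\lambda(\|w'\|_1-f_*).$$
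By Hoffman's theorem, each point of $P_I(0)\subseteq W$ is a limit of such points $w'$ as $\lambda\to0$. Thus $P_I(0)\subseteq W_*$. By the same theorem, $\rho(w,P_I(0))=O(|r|)=O(\varepsilon)$. □

If $a$ and $b$ are unknown, the pointwise residual method supplies them. Take its solution $\bar w$, fix $\eta>0$, and put $a=\|\bar u\|_1+\eta$, $b=\|\bar v\|_1+\eta$ and $\tau=T_\infty+\eta$. The proof of (ii) applies to this $\bar w$. Since $\|\bar w\|_1\le f_*$ and $T_\infty\le1+(a+b)/2$, one further LP problem of the original size yields a $(1+f_*/2+2\eta)$-compatible pair within $O(\varepsilon)$ of $W$.

## 4. Estimation of the compatibility factor

To pass from $T_\infty$ to $T_m$, the correction of the matrix must depend on the data. The main step shows that any average of compatible primal solutions is nearly optimal for one matrix. The weighting of rows by dual variables in (4.4) is the convexification used in [11].

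**LEMMA 4.1.** *Let $\kappa>0$. Let finitely many pairs $w^k\in S(\pi^k)$ satisfy* (2.6), *where $|\pi^k-\widetilde\pi|\le\kappa$, and let $\bar u$ belong to the convex hull $P$ of the vectors $u^k$. Then there are a matrix $B'$ and a vector $\bar v\ge0$ with $\|\bar v\|_1\le b$ such that $\bar w=[\bar u,\bar v]^T$ satisfies*
$$|B'-\widetilde B|\le\kappa,\qquad A'\bar w+\widetilde q+\kappa T_n\mathbf 1\ge0,\qquad\langle\widetilde q,\bar w\rangle\le\kappa C_1,$$
*where $C_1=(T_n+3)(a+b)+4ab$.*

**PROOF.** By scaling, take $\kappa=1$. Put
$$h=T_n-1,\quad d^+=\widetilde d+T_n\mathbf 1,\quad c^+=\widetilde c+T_n\mathbf 1,\quad\underline B=\widetilde B-J,\quad E^k=B^k-\underline B .$$
The entries of $E^k$ lie in $[0,2]$, and
$$\underline Bu^k\le B^ku^k\le\widetilde d+\mathbf 1,\qquad c^++(B^k)^Tv^k\ge h\mathbf 1. \tag{4.1}$$

Let $g_{kl}=\langle\widetilde c,u^k\rangle+\langle\widetilde d,v^l\rangle$. Then $g_{kl}+g_{lk}=g_{kk}+g_{ll}\le2(a+b)$, while
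$$g_{lk}+a+b\ge\langle c^k,u^l\rangle+\langle d^l,v^k\rangle\ge\langle(B^l-B^k)u^l,v^k\rangle\ge-2ab .$$
Hence $g_{kl}\le3(a+b)+2ab$. Averaging over $k$, we obtain
$$\langle c^+,\bar u\rangle+\langle d^+,v^l\rangle\le C_1-2ab\quad\text{for every }l. \tag{4.2}$$

Call a pair $(v,G)$ *allowed* if $v\ge0$, $\|v\|_1\le b$, $|G-\widetilde B|\le1$ and $G\bar u\le d^+$. We claim that for every $x\in R^n_+$ there is an allowed pair with
$$L(x;v,G):=\langle c^+,x\rangle+\langle v,Gx-d^+\rangle\ge\langle c^+,\bar u\rangle-C_1. \tag{4.3}$$

If $\|x\|_1\le a$, take $(v^1,\underline B)$. By (4.1), this pair is allowed and $\langle c^++\underline B^Tv^1,x\rangle\ge-2ab$. So (4.3) follows from (4.2).

Now let $\|x\|_1>a$, so that $x\notin P$. Let $y$ be the last point of $P$ on the segment from $\bar u$ to $x$. It is a boundary point of $P$ in $R^n$, so it lies in a face of dimension at most $n-1$ (possibly $P$ itself). By Carathéodory's theorem, after renumbering and repeating points if necessary,
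$$y=\sum_{k=1}^n\alpha_ku^k,\qquad\alpha_k\ge0,\quad\sum_{k=1}^n\alpha_k=1.$$
Put $r_{kj}=\alpha_ku^k_j/y_j$ if $y_j>0$, and $r_{kj}=1/n$ otherwise. The numbers $\lambda_k=\sum_jr_{kj}x_j/\|x\|_1$ are nonnegative and sum to $1$. Therefore some index $l\le n$ satisfies $b\alpha_l+a\lambda_l\ge(a+b)/n$. With $X=1-\alpha_l$ and $Y=1-\lambda_l$, this reads
$$bX+aY\le(1-1/n)(a+b).$$
Choose $\theta=bY/(aX+bY)$. Since $(aX+bY)(bX+aY)\ge(a+b)^2XY$, we get
$$2aX\theta=2bY(1-\theta)=\frac{2abXY}{aX+bY}\le h .$$
If $X=Y=0$, take $\theta=0$; the two quantities on the left are again at most $h$.

Define
$$G_{sj}=B^l_{sj}-(1-\theta)(1-r_{lj})E^l_{sj}.$$
Then $\underline B\le G\le B^l$, so $|G-\widetilde B|\le1$. Using $r_{lj}y_j=\alpha_lu^l_j$ and (4.1), we find
$$Gy=\alpha_lB^lu^l+\sum_{k\ne l}\alpha_k(\underline B+\theta E^l)u^k\le\widetilde d+(1+2aX\theta)\mathbf 1\le d^+,$$
$$\langle c^++G^Tv^l,x\rangle\ge\big(h-2bY(1-\theta)\big)\|x\|_1\ge0 .$$
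By the second inequality and (4.2), the pair $(v^l,G)$ satisfies (4.3).

To make this pair allowed, consider the rows $s$ with $(Gx)_s\le d^+_s$. Replace each of them by the corresponding row of $\underline B$, and replace $v^l_s$ by $0$. This does not decrease $L$. Every other row has $(Gy)_s\le d_s^+<(Gx)_s$. Since $y$ lies between $\bar u$ and $x$, such a row also has $(G\bar u)_s\le d^+_s$. The claim is proved.

The set $Q$ of vectors $(v,G^Tv)$ arising from allowed pairs is compact. It is also convex. Indeed, for allowed pairs $(z^i,G^i)$ and convex weights $\psi_i$, define $v$ and the rows of $G$ by
$$v=\sum_i\psi_iz^i,\qquad G_s=\frac1{v_s}\sum_i\psi_iz^i_sG^i_s, \tag{4.4}$$
with $G_s=\underline B_s$ if $v_s=0$. This pair is allowed, and $G^Tv=\sum_i\psi_i(G^i)^Tz^i$.

The function $L$ is affine in $x$ and affine in $(v,G^Tv)\in Q$. For such a function on a product of convex sets, one of them compact, the infimum and supremum can be interchanged [12]. So a single allowed pair $(\bar v,B')$ satisfies (4.3) for all $x\ge0$. Boundedness below in $x$ gives $c^++B'^T\bar v\ge0$. Setting $x=0$ gives $\langle\widetilde q,\bar w\rangle\le\langle c^+,\bar u\rangle+\langle d^+,\bar v\rangle\le C_1$. □

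**PROOF OF THEOREM 2.1(i).** The substitution $\{B,d,c\}\mapsto\{-B^T,c,d\}$ exchanges the primal and dual problems, and $T_m$ is symmetric in $a,b$. So we may assume that $m=n$. Take $\varepsilon=1$, and choose $\kappa>1$ and $t_1$ with $\kappa T_n<t_1<t$. We apply the standard selection argument by partitions of unity [1] twice.

The open $|\cdot|$-balls of radius $\kappa$ centred at points of $K(a,b)$ cover $K_1(a,b)$. Take a subordinate locally finite partition of unity $\{\phi_k\}$. Let $\pi^k$ be the corresponding centres, choose $w^k\in S(\pi^k)$ satisfying (2.6), and put
$$\bar u(\widetilde\pi)=\sum_k\phi_k(\widetilde\pi)u^k .$$
This function is continuous, and Lemma 4.1 applies to it at every point.

Put $C=\kappa C_1+a+b+1$. At each point of $K_1(a,b)$, the lemma gives a pair $(z,G)$ such that all inequalities in (3.1) hold strictly for $B'=G$ and $\bar w=[\bar u(\widetilde\pi),z]^T$. After a small change we may assume that all components of $z$ are positive. By continuity of $\bar u$, the same pair satisfies (3.1) throughout a neighbourhood of that point.

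Take a locally finite partition of unity $\{\psi_i\}$ subordinate to these neighbourhoods, with corresponding pairs $(z^i,G^i)$. Define $\bar v(\widetilde\pi)$ and $B'(\widetilde\pi)$ by (4.4). The denominators are positive, so $B'$ is continuous. Each row of $B'$ is a convex combination of the corresponding rows of those $G^i$ for which $\psi_i>0$, and $B'^T\bar v=\sum_i\psi_i(G^i)^Tz^i$. Hence (3.1) holds everywhere on $K_1(a,b)$.

Lemma 3.2 with $\mu=\gamma/R$ now gives a continuous $t$-compatible method bounded by $R$. For general $\varepsilon$, apply this method to $\widetilde\pi/\varepsilon$. Lemma 3.1 gives (2.7). □

**PROOF OF THEOREM 2.1(ii).** Here $m\ge2$, and we take $\varepsilon=1$. First let $p=n=m$. Choose $b_0\in(0,b)$ with $T:=T_m(a,b_0)>t$. Choose $\nu>0$ with $\nu\le b-b_0$ and $\nu t<\min\{1,T-t\}$. Put $h=T-1$ and $\omega=1-h/a$. Then $|\omega|<1$ and
$$(1-\omega)a=h,\qquad(1+\omega)b_0=h+\frac{2b_0}m. \tag{4.5}$$
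For $z\in R^m_+$ with $\min_jz_j=0$, let $\widetilde\pi(z)$ be the data of the problem
$$\Big(\nu t-T-\frac{2b_0}m\Big)\sum_ju_j+2b_0u_m\to\inf,\qquad u\ge0,$$
$$\begin{cases}\dfrac{2b_0}\nu(u_i-u_m)-t\sum_ju_j\le\Big(\dfrac{2b_0}\nu-t\Big)a,& i=1,\dots,m-1,\\[2mm] \sum_j(\omega+z_j)u_j\le-T.\end{cases} \tag{4.6}$$

We check that $\widetilde\pi(z)\in K_1(a,b)$. Choose $l$ with $z_l=0$. Keep the first $m-1$ constraints and replace the last one by
$$\langle(\omega+1)\mathbf 1+z-2e_l,\ u\rangle\le-h .$$
Take $u=ae_l$, and put
$$\begin{aligned}c&=\widetilde c+\mathbf 1,& v&=b_0e_m+\nu e_l&&\text{if }l<m,\\ c&=\widetilde c+(1-\nu t)\mathbf 1,& v&=b_0e_m&&\text{if }l=m.\end{aligned}$$
No coefficient has changed by more than $1$. By (4.5), $u$ is feasible, every constraint with a positive multiplier is active, and $c+B^Tv=b_0z$ in both cases. This vector is nonnegative and orthogonal to $u$. So $[u,v]^T$ is a solution, and it satisfies (2.6).

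Next, let $u$ solve the primal problem for some $\pi'$ with $|\pi'-\widetilde\pi(z)|\le t$. The last constraint gives $\langle B'_m,u\rangle\le t-T<0$, where $B'_m\ge z-(t+1)\mathbf 1$. Hence
$$u\ne0,\qquad\langle z,u\rangle<(t+1)\|u\|_1. \tag{4.7}$$
Moreover, $u$ is not a multiple of $\mathbf 1$. Otherwise we would have $\langle B'_m,\mathbf 1\rangle<0$. We also have $\langle B'_i,\mathbf 1\rangle\le0$ for $i<m$, and
$$\langle c',\mathbf 1\rangle\le m(\nu t-T+t)<0 .$$
The objective would then be unbounded below on the feasible ray from $u$ in the direction $\mathbf 1$.

Suppose that a $t$-compatible method has a continuous primal part. Write $x^\circ=x-(\min_jx_j)\mathbf 1$ and $\Lambda=(t+1)m^2$. On the simplex $\Sigma=\{x\in R^m_+\mid\|x\|_1=1\}$, define
$$\Phi(x)=\frac{u^\circ}{\|u^\circ\|_1},\qquad u=u\big(\widetilde\pi(\Lambda x^\circ)\big).$$
We have just shown that $u^\circ\ne0$, so $\Phi$ is a continuous map of $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $x$. Then $x^\circ=x$, and $x$ and $u$ take their largest values at a common index $j$. Consequently
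$$\langle\Lambda x^\circ,u\rangle\ge\Lambda x_ju_j\ge\frac\Lambda{m^2}\|u\|_1=(t+1)\|u\|_1,$$
which contradicts (4.7).

It remains to treat rectangular matrices. If $p>n$, add $p-n$ constraints $-t\sum_ju_j\le0$ to (4.6). They hold at $ae_l$, receive zero multipliers, and after perturbation still satisfy $\langle B'_i,\mathbf 1\rangle\le0$. If $n>p$, add $n-p$ columns with all entries equal to $t$ and with zero cost. The solutions above, extended by zeros, remain solutions. The added columns stay nonnegative after perturbation, so the argument applies to the first $m$ components of $u$. □

## 5. Model problem 1

We show that the pointwise residual method has no finite compatibility factor. Consider the problem
$$u_1+3u_2\to\inf,\qquad-u_1-2u_2\le-2,\quad u\ge0 .$$
Its primal and dual solutions $u_*=[2,0]^T$ and $v^*=1$ are unique. Let $\widetilde\pi=\pi$ and $0<\varepsilon\le1/10$.

At a minimizer of $\|w\|_1$ on $W(\varepsilon)$, the last inequality in (2.5) is an equality. The second dual constraint follows from the first. Eliminating $v$, we arrive at the problem
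$$3u_1+5u_2\to\inf,\qquad u\ge0,$$
$$\begin{cases}(1+\varepsilon)u_1+(2+\varepsilon)u_2\ge2-\varepsilon,\\(1-\varepsilon)u_1+(3-\varepsilon)u_2\le(2+\varepsilon)(1+\varepsilon)/(1-\varepsilon).\end{cases}$$
No feasible point has $u_1=0$, because $(3-\varepsilon)(2-\varepsilon)(1-\varepsilon)>(2+\varepsilon)^2(1+\varepsilon)$. At the best point with $u_2=0$, the second constraint is inactive. Moving along the first constraint improves that point, because $5/(2+\varepsilon)<3/(1+\varepsilon)$. Hence every solution has $u_1>0$ and $u_2>0$.

If such a vector is optimal for data $\pi'$, complementary slackness gives $c'_1B'_{12}=c'_2B'_{11}$. For $r=|\pi'-\pi|<1/7$ this is impossible, since
$$|c_1'B'_{12}|\le(1+r)(2+r)<(3-r)(1-r)\le|c'_2B'_{11}| .$$
So the computed pair is not $t$-compatible for any $t<1/(7\varepsilon)$, although its error is $O(\varepsilon)$ by [7]. Here $m=1$, and Theorem 2.1 provides a continuous method for every $t>1$.

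## 6. Model problem 2

Consider the unstable problem of [7, Section 4]:
$$u_1+u_2\to\inf,\qquad u_1+2u_2\le6,\quad-\sqrt5u_1-\sqrt{20}u_2\le-\sqrt{180},\quad u\ge0 .$$
Its normal solution is $u_*=[0,3]^T$, $v^*=[0,1/\sqrt{20}]^T$. Round the roots to $k$ decimal places, so that $\varepsilon=0.5\cdot10^{-k}$. As reported in [7], the rounded problem has no solution for $k=0$, and has the solution $[2,2]^T$ for $k=2$ and $k=4$.

Take $a=3$ and $b=1/4$. Then $\beta=11/13$, $T_2=16/13$ and $T_\infty=19/13$, so we may use $\tau=3/2$ in (3.3). Let $r_{20}$ and $r_{180}$ be the rounded values of $\sqrt{20}$ and $\sqrt{180}$. For $k=0,\dots,4$, substitution into (2.3) shows that $\pi_\tau$ has the solution
$$u_1=v_1=0,\qquad u_2=\frac{r_{180}-\tau\varepsilon}{r_{20}+\beta\varepsilon},\qquad v_2=\frac{1+\tau\varepsilon}{r_{20}+\beta\varepsilon}.$$
Each of these pairs solves exactly a problem within $1.5\varepsilon$ of the rounded data. Their values are listed in Table 1.

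TABLE 1. Solutions of the corrected problem (3.3).

| $k$ | 0 | 1 | 2 | 3 | 4 | Exact |
|---|---|---|---|---|---|---|
| $u_2$ | 2.769565 | 2.933531 | 2.997722 | 2.999549 | 2.999977 | 3 |
| $v_2$ | 0.395652 | 0.236664 | 0.225178 | 0.223760 | 0.223623 | 0.223607 |

## 7. Conclusion

For the problems (2.1) and (2.2), with a common error level (2.4) and solution bounds (2.6), we have determined how much backward error continuity requires. Continuous $t$-compatible methods with error $O(\varepsilon)$ exist for $t>T_m$, where $m=\min\{p,n\}$, and no continuous $t$-compatible method exists for $1\le t<T_m$ (Theorem 2.1). For $t>T_\infty$, a fixed shift of the data and one convex quadratic problem suffice (Theorem 3.3).

We have not decided the borderline case $t=T_m$. For $T_m<t\le T_\infty$, our construction uses partitions of unity and does not give an efficient algorithm. The sharp factor for arbitrary, unrelated error levels in the individual coefficients also remains to be found.
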